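# The Optimal Training Time of Data-Heterogeneous Hierarchical Federated Learning with Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated learning (HFL), vehicles train a shared model through edge servers that a cloud synchronizes only occasionally. Experiments suggest that mobility helps when data depend on location, but how much it can help has remained open. We determine the number of rounds that the best algorithm needs for smooth convex losses with arbitrary heterogeneity. The answer is one formula in the accuracy, vehicle speed, fleet size, cloud period and road network. It is tight up to polylogarithmic factors on every fixed network, and up to subpolynomial factors on rings and grids of any size. Mobility changes the exponent of convergence: about one handover per cell and cloud epoch can improve the optimal error after $K$ epochs from $K^{-2}$ to $K^{-3}$. On planar grids there is also a threshold speed above which, after one mixing time, training matches the centralized accelerated rate without any cloud.

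## I. Introduction

Connected vehicles record data that are valuable for machine learning but costly and sensitive to upload. Federated learning leaves the data on the vehicles and exchanges model updates instead [1]. A roadside server reaches few vehicles and a cloud server is slow to reach, so HFL uses both [2], [3]. Edge servers aggregate in every round, and the cloud synchronizes them once per *cloud epoch* of $\tau_e$ rounds.

Two features govern the training time. The first is data heterogeneity. Let $\kappa=\beta R^2/\epsilon$, where $\beta$ is the smoothness, $R$ bounds the norm of a minimizer, and $\epsilon$ is the target error. In [4], about $\sqrt\kappa$ global synchronizations are shown to be necessary for unrelated local losses. Similar products of a network delay and an iteration count are obtained for fixed networks in [5] and adversarially changing ones in [6]. Fewer synchronizations suffice if servers hold uniform samples of all the data [7], [8], which location-dependent data do not provide.

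The second feature is mobility. It is treated as a cause of lost uploads in [9]. Chen et al. [10] observe that it also mixes the data, and report gains that grow with speed and then saturate. Their analysis is extended to Markov mobility in [11], and a decentralized counterpart appears in [12]. These works give upper bounds for particular averaging algorithms. They leave open whether mobility only repairs a weakness of averaging or makes the learning problem itself easier.

We answer this question for smooth convex losses. Our contributions are the following.

- We show that the optimal number of rounds is, up to lower-order factors,
$$\mathcal T=\sqrt\kappa+D+\min\Big\{D\sqrt\kappa,\;\;T_{\rm sh}+T_{\rm sh}^{\frac2{r+2}}\,T_{\rm mix}^{\frac r{r+2}}\Big\}.\tag{1}$$
Here $r$ is the radius of the road network, $D$ is the time a message needs to cross it, $T_{\rm mix}$ is the mixing time of a vehicle, and $T_{\rm sh}$ is the communication cost that remains once the data are shuffled. The lower bound covers all randomized first-order algorithms with unlimited message sizes.
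- We deduce that slow mobility changes the optimal error from $K^{-2}$ to a $K^{-(r+2)}$ law long before the data have mixed. We also identify the speed at which the benefit saturates.

Several tools are borrowed. The algorithm combines subsampled local problems [13], accelerated proximal steps [14], [15] and a stability argument [16]. It reuses samples through random rounding, an idea of Saks and Zhou [17]. Sample reuse across accurately solved subproblems is developed for finite sums in [18]. The lower bound builds on randomly rotated chains [19] and on scattering the links of a chain at random [7]. What is new is the law (1), an algorithm that extracts valid samples from a moving and still unmixed fleet, and the proof that no algorithm does essentially better.

Section II sets up the model. Section III proves the two bounds, Section IV derives their consequences, and Section V concludes.

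## II. HFL Systems

There are $N\ge2$ edge servers, each covering one cell, and $M=nN$ vehicles, of which $n$ start in each cell. Vehicle $m$ has a loss $f_m:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1M\sum_m f_m$.

### A. Training Procedure

We keep the communication pattern of [10] but allow arbitrary computations and messages. Round $t$ has four steps.

1. Each vehicle receives a message from the server of its cell.
2. It evaluates $f_m$ and $\nabla f_m$ at up to $\tau_l$ adaptively chosen points.
3. It takes one step of its trajectory and uploads a message to the server of the cell it has reached.
4. If $\tau_e$ divides $t$, the edge servers exchange messages through the cloud.

The value $\tau_e=\infty$ means that there is no cloud. An algorithm knows all system parameters and may be randomized. At the end, an edge server chosen in advance outputs a model $\hat w$.

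### B. Mobility Model

The cells form a connected graph with balls $\mathcal B(v,\rho)$. Its radius $r=\min_v\max_u\operatorname{dist}(u,v)$ is attained at a cell $o$, called the *hub*. Vehicles follow independent Markov chains with transition matrix
$$P=(1-p)\,\mathrm{Id}+pQ,\qquad 0\le p\le\tfrac12 .$$
Here $p$ is the speed, and $Q$ is a symmetric stochastic matrix that vanishes on distinct nonadjacent cells.

**Assumption 1.** There are $c_0\ge1$ and $\gamma\in[1,2]$ such that:

1. $Q(u,v)\ge1/c_0$ for adjacent $u,v$;
2. $(1+\rho)^\gamma/c_0\le|\mathcal B(v,\rho)|\le c_0(1+\rho)^\gamma$ for all $v$ and $0\le\rho\le r$;
3. the second largest eigenvalue of $Q$ is at most $1-1/(c_0r^2)$.

The usual walks on lines and rings ($\gamma=1$) and on square grids ($\gamma=2$) satisfy this with an absolute $c_0$. Every fixed network satisfies it with $\gamma=2$ and some $c_0$. Note that degrees are at most $c_0$ and that $N=|\mathcal B(o,r)|$.

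### C. Data Distribution

Data are collected before training. The losses are therefore fixed before the trajectories are drawn, but they may depend on the starting cells in any way.

**Assumption 2.** Each $f_m$ is convex and $\beta$-smooth, and $F$ has a minimizer $w^*$ with $\|w^*\|\le R$.

Let $T^*$ be the least $T\ge1$ such that some $T$-round algorithm achieves $\mathbb EF(\hat w)-F(w^*)\le\epsilon$ for all such losses.

## III. Convergence Analysis

### A. Definitions

**Definition 1.** With $\kappa=\beta R^2/\epsilon$, define $\mathcal T$ by (1), where
$$h=1+\frac1{np},\quad D=\min\{\tau_e,rh\},\quad V=n\Big(1+\frac Dh\Big)^{\gamma},\quad T_{\rm sh}=D\sqrt{\frac\kappa V},\quad T_{\rm mix}=\frac{r^2}p .$$
For a sufficiently large integer $\Lambda_0$ depending only on $c_0$, let
$$\Lambda=\Lambda_0+\lceil\ln(dM\mathcal T)\rceil,\qquad k=\Big\lceil\sqrt{\ln(2+D/h)/\ln\Lambda}\,\Big\rceil .$$

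Thus $h$ is the waiting time for a handover, and $V$ is roughly the number of vehicles that a message reaches in $D$ rounds without the cloud. If $p=0$, then $h=T_{\rm mix}=\infty$.

Throughout, we assume $D<\infty$, $\kappa\ge8$ and $n\ge100\Lambda$. The letter $C$ denotes absolute constants. We freely absorb constants depending on $c_0$ into powers of $\Lambda$. We also use the following Chernoff bound for a sum $Y$ of independent $[0,1]$ variables:
$$\Pr(Y\ge2\mathbb EY+x)\le e^{-x}.\tag{2}$$

**Lemma 1.** With probability at least $1-e^{-4\Lambda}$, the following hold up to round $e^{2\Lambda}$.

- (a) Every cell always contains between $n/2$ and $2n$ vehicles.
- (b) For adjacent $u,v$, any $\lceil\Lambda^2h\rceil$ consecutive rounds contain a move from $u$ to $v$.
- (c) The displacement of a vehicle over any $t$ rounds is at most $\Lambda\sqrt{pt+\Lambda}$.
- (d) If moves $v_0\to v_1,\dots,v_{x-1}\to v_x$ are made by any vehicles at strictly increasing times within $b$ consecutive rounds, then $x\le\Lambda(b/h+\Lambda)$.

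*Proof.* Each estimate below is followed by a union bound over at most $e^{6\Lambda}$ choices of cells, vehicles and time windows.

(a) Since $P$ is doubly stochastic, an occupancy is a sum of independent indicators with total mean $n$. It leaves $[n/2,2n]$ with probability at most $2e^{-n/8}$.

(b) If $u$ holds at least $n/2$ vehicles, the move occurs in the next round with conditional probability at least $1-e^{-np/(2c_0)}\ge1/(2c_0h)$. So a window fails while (a) holds with probability at most $e^{-\Lambda^2/(2c_0)}$.

(c) By (2), a vehicle makes at most $2pt+20\Lambda$ steps of $Q$, except with probability $e^{-20\Lambda}$. The Carne–Varopoulos bound [20] states that $Q^j(u,v)\le2\exp(-\operatorname{dist}(u,v)^2/(2j))$. A larger displacement then has probability at most $2Ne^{-\Lambda^2/40}$.

(d) If $h\le2$, use $x\le b$. Otherwise $np\le2/h$, so under (a) a given move has conditional probability at most $4/h$ per round. Let $x$ be the least integer above $\Lambda(b/h+\Lambda)$. A sequence of $x$ moves occurs with probability at most $Nc_0^x\binom bx(4/h)^x\le Ne^{-x}\le Ne^{-\Lambda^2}$. ∎

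### B. Upper Bound

The hub replaces slow network-wide gradient evaluations by fast ones over nearby vehicles, reweighted to represent the fleet. These vehicles stay nearby for a long time, so the iterates would normally become correlated with them. Rounding removes this correlation. Put $\delta=e^{-10\Lambda}$ and $J=\Lambda^2$.

**Definition 2.** A *task* consists of a start $x$ and an objective
$$\Phi(w)=\sum_ma_mf_m(w)+\frac\lambda2\|w\|^2+\langle b,w\rangle ,$$
with *weights* $a_m\ge0$ and *curvature* $\lambda>0$. Its *participants* are the vehicles with $a_m>0$, and its minimizer is $w_\Phi$. A point $z$ *solves* it if $\|z-w_\Phi\|\le\delta\|x-w_\Phi\|$.

**Lemma 2.** Let $\lambda<\lambda'\le e^{4\Lambda}\lambda$. A task of curvature $\lambda$ can be solved by a deterministic reduction to at most $\Lambda^2\sqrt{\lambda'/\lambda}$ successive tasks with the same weights and curvature $\lambda'$.

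*Proof.* Put $\nu=\lambda'-\lambda$ and $\alpha=\sqrt{\lambda/\lambda'}$. The envelope $\psi(y)=\min_w\{\Phi(w)+\frac\nu2\|w-y\|^2\}$ is $\nu$-smooth and $\alpha^2\nu$-strongly convex, with minimizer $w_\Phi$. The inner minimum is attained at $y-\nabla\psi(y)/\nu$. Consider Nesterov's step
$$y=\frac{x+\alpha v}{1+\alpha},\qquad x^+=y-\frac{\nabla\psi(y)}\nu,\qquad v^+=(1-\alpha)v+\alpha y+\frac{x^+-y}\alpha .$$
From any state $(x,v)$, it multiplies the potential $\Psi=\psi(x)-\min\psi+\frac{\alpha^2\nu}2\|v-w_\Phi\|^2$ by at most $1-\alpha$ [21].

Replace $x^+$ by a solution of the inner task started at $y$. This creates an error $e$ in $x^+$ and $e/\alpha$ in $v^+$, where
$$\|e\|\le\delta\|y-w_\Phi\|\le\delta\sqrt{2\Psi/(\alpha^2\nu)} .$$
The function $\sqrt{\psi-\min\psi}$ is $\sqrt{\nu/2}$-Lipschitz. Hence the error changes the new value of $\sqrt\Psi$ by at most $\sqrt\nu\|e\|\le\frac\alpha4\sqrt\Psi$, and $\sqrt\Psi$ contracts by $1-\alpha/4$ per step.

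Start with $v=x$. After $j$ steps the relative distance to $w_\Phi$ is at most $(\sqrt2/\alpha)(1-\alpha/4)^j$. This is below $\delta$ for $j=\lfloor\Lambda^2/\alpha\rfloor$. ∎

**Lemma 3.** Consider a task with start $x_0$ and $\beta\sum_ma_m\le e^{2\Lambda}\lambda$. For $1\le j\le J$, let $\hat a_m^{(j)}\in\{0,\theta_m\}$ be mutually independent with means $a_m$, where $\theta_m\le\lambda/(4\beta)$. Let $x_j$ be any solution, determined by $\hat a^{(1)},\dots,\hat a^{(j)}$, of the task with start $x_{j-1}$ and objective
$$\Phi_j(w)=\Phi(w)+\sum_m(\hat a_m^{(j)}-a_m)\big(f_m(w)-\langle\nabla f_m(x_{j-1}),w\rangle\big).\tag{3}$$
Let $\lfloor\cdot\rceil$ round to the nearest point of $\sigma(\mathbb Z^d+\omega)$, where the shift $\omega$ is independent and uniform on $[0,1)^d$, and
$$\sigma=\frac{\delta\|\nabla\Phi(x_0)\|}{2e^{2\Lambda}\lambda\sqrt d}.$$
For $\sigma=0$, rounding is the identity. Then $\lfloor w_\Phi\rceil$ solves the task, and $\lfloor x_J\rceil=\lfloor w_\Phi\rceil$ with probability at least $1-e^{-10\Lambda}$.

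*Proof.* If $\sigma=0$, all $x_j$ equal $w_\Phi$. Otherwise put
$$g_m(w)=\nabla f_m(w)-\nabla f_m(w_\Phi),\qquad G(w)=\sum_ma_m\|g_m(w)\|^2 .$$
Condition on the first $j-1$ steps. Write $x=x_{j-1}$ and $\hat a=\hat a^{(j)}$, and let $x^+$ minimize $\Phi_j$. The optimality conditions give
$$\sum_m\hat a_mg_m(x^+)+\lambda(x^+-w_\Phi)=\zeta:=\sum_m(\hat a_m-a_m)g_m(x),$$
and independence gives $\mathbb E\|\zeta\|^2\le\lambda G(x)/(4\beta)$. Take the inner product with $x^+-w_\Phi$. By cocoercivity,
$$\frac1\beta\sum_m\hat a_m\|g_m(x^+)\|^2+\lambda\|x^+-w_\Phi\|^2\le\|\zeta\|\,\|x^+-w_\Phi\| .$$
It follows that
$$\mathbb E\|x^+-w_\Phi\|^2\le\frac{G(x)}{4\beta\lambda},\qquad\mathbb E\sum_m\hat a_m\|g_m(x^+)\|^2\le\frac{\beta\,\mathbb E\|\zeta\|^2}{4\lambda}\le\frac{G(x)}{16}.\tag{4}$$

Let $x^m$ be the minimizer when $\hat a_m$ is set to $\theta_m$. Strong convexity gives $\|x^m-x^+\|\le\|g_m(x^m)-g_m(x)\|/(4\beta)$. Hence
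$$\|g_m(x^+)\|\le\tfrac54\|g_m(x^m)\|+\tfrac14\|g_m(x)\| .$$
The point $x^m$ is independent of $\hat a_m$, and equals $x^+$ when $\hat a_m\ne0$. So $a_m\mathbb E\|g_m(x^m)\|^2=\mathbb E[\hat a_m\|g_m(x^+)\|^2]$. With (4), this yields
$$\mathbb EG(x^+)\le\Big(\frac{25}8\cdot\frac1{16}+\frac18\Big)G(x)\le\frac{G(x)}3 .$$

Therefore $U(w)=2G(w)/(\beta\lambda)+\|w-w_\Phi\|^2$ satisfies $\mathbb EU(x^+)\le U(x)/2$. The function $\sqrt U$ is $2e^\Lambda$-Lipschitz, and $\|x_j-x^+\|\le\delta\big(\sqrt{U(x)}+\sqrt{U(x^+)}\big)$. Thus $\mathbb EU(x_j)\le0.8^2U(x)$, and
$$\mathbb E\|x_J-w_\Phi\|\le2e^\Lambda\,0.8^J\|x_0-w_\Phi\| .$$

Since $\Phi$ is $\lambda$-strongly convex and $2e^{2\Lambda}\lambda$-smooth,
$$\frac{\delta\|x_0-w_\Phi\|}{2e^{2\Lambda}\sqrt d}\le\sigma\le\frac{\delta\|x_0-w_\Phi\|}{\sqrt d}.$$
The right inequality shows that $\lfloor w_\Phi\rceil$ solves the task. The random grid separates two points with probability at most their $\ell_1$ distance divided by $\sigma$. By the left inequality, the failure probability is at most $4de^{3\Lambda}0.8^J/\delta\le e^{-10\Lambda}$. ∎

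We now describe the algorithm, which the hub directs.

**Levels.** Put $W=\Lambda^{20k}$, $\ell_0=1$, and $\ell_i=\min\{D,hW^{i+1}\}$ for $i\ge1$. Let $I$ be the first $i\ge1$ with $\ell_i=D$. Since $W^k\ge\Lambda^{k^2}\ge D/h$, we have $I\le k$. A *level-$i$ task*, for $0\le i\le I$, has curvature
$$\lambda_i=\frac{W^{10}\beta\,\mathcal T^2}{\kappa\,\ell_i^2}.$$
Level $i$ is *terminal* if $\lambda_i\ge\beta$. Level $0$ is terminal because $\mathcal T^2\ge\kappa$. Define zones $Z_i=\mathcal B(o,\rho_i)$, where $\rho_1=0$ and $\rho_i=W^i<r$ for $2\le i\le I$.

**Main routine.** Wait $\lceil\Lambda^3\mathcal T\rceil$ rounds. Apply Lemma 2 with $\lambda'=\lambda_I$ to the objective $F(w)+\frac\beta{2\kappa}\|w\|^2$ and start $0$. Output the projection of the result onto the ball of radius $2R$.

**Terminal tasks.** Run $\lceil10\Lambda(1+\sum a_m)\rceil$ gradient steps of size $1/(\lambda_i+\beta\sum a_m)$. This solves the task, whose condition number is at most $1+\sum a_m$. The run is cut off after $\Lambda^4$ steps, which has no effect if $\sum a_m\le\Lambda^2$.

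**Nonterminal tasks.** Draw a fresh shift $\omega$. An *attempt* recruits weights $\hat a^{(1)},\dots,\hat a^{(J)}$ and computes $\lfloor x_J\rceil$ as in Lemma 3. Each task (3) is reduced to level-$(i-1)$ tasks by Lemma 2.

For $i\ge2$, make one attempt. For $i=1$, make $\Lambda^2$ attempts with the same shift, and return the result of the first one during which no recruited vehicle leaves the hub.

**Recruiting.** Consider a vehicle at the start of a level-$i$ attempt. Let $E$ be the event that, for every $j=i,\dots,I$, it is in $Z_j$ at the start of the level-$j$ attempt now in progress. Let $E'$ be the same event for $j>i$ only. Put
$$\pi=\Pr(E\mid E'),\qquad\varrho=\vartheta_i\pi/J,$$
where $\vartheta_1=W^{-4}$ and $\vartheta_i=1$ for $i\ge2$. The vehicle can compute these numbers from $P$ and its starting cell. Lemma 5 shows that they are positive.

A participant located in $Z_i$ is recruited with probability $(1-(1-\varrho)^J)/\pi\le\vartheta_i$. It then draws $J$ independent Bernoulli$(\varrho)$ bits $\xi_j$, conditioned on not all being zero. All other vehicles set their bits to zero. The new weights are $\hat a_m^{(j)}=a_m\xi_j/\varrho$.

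**Schedule.** Reserve $\lfloor\Lambda^3\ell_i\rfloor$ rounds for each evaluation of $\sum a_m\nabla f_m$, together with $\sum a_m$, at level $i$. Pad all steps so that the schedule is deterministic. If a step fails, continue with an arbitrary value.

**Lemma 4.** A level-$i$ task lasts at most $W\ell_i/\Lambda^6$ rounds, and the algorithm ends by round $W^6\mathcal T\le e^{2\Lambda}$. On the event of Lemma 1, no vehicle is displaced by more than $\rho_i/2$ during a level-$i$ task with $i\ge2$, and every evaluation at a level $i\ge1$ finishes on time.

*Proof.* We have $W^6\le e^\Lambda$, because $k\ln\Lambda\le\sqrt{\Lambda\ln\Lambda}+\ln\Lambda$. In the calls to Lemma 2, $\sqrt{\lambda'/\lambda}$ equals $\ell_i/\ell_{i-1}$ or $W^5\mathcal T/D$. Both lie in $(1,e^{2\Lambda}]$, as required.

Let $t_i$ be the duration of a level-$i$ task. At a terminal level, $t_i\le\Lambda^7\ell_i$. Otherwise, forming (3) takes two evaluations, so
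$$t_i/\ell_i\le\Lambda^2J\,(2\Lambda^3+\Lambda^2t_{i-1}/\ell_{i-1}).$$
By induction, $t_i\le\Lambda^{7(i+1)}\ell_i\le W\ell_i/\Lambda^6$. The total time is at most $\lceil\Lambda^3\mathcal T\rceil+\Lambda^2(W^5\mathcal T/D)t_I\le W^6\mathcal T$.

Since $ph\le1$, Lemma 1(c) bounds the displacement for $i\ge2$ by $\Lambda\sqrt{W^{i+2}/\Lambda^6+\Lambda}\le\rho_i/2$.

For $1\le i<I$, the participants of a level-$i$ task therefore stay within distance $2\rho_{i+1}=2\ell_i/h$ of the hub. Send the query outward along a breadth-first tree, collect the gradients in one round, and add them up along the same tree. To cross a tree edge, a server gives a tagged message to all its vehicles, and the receiving server keeps one copy. By Lemma 1(b), each layer takes $\lceil\Lambda^2h\rceil$ rounds, which fits the reservation.

At level $I$, use the whole tree if $D=rh$, and two cloud exchanges if $D=\tau_e$. ∎

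**Lemma 5.** Fix a level-$i$ attempt and condition on the bits of the attempts that enclose it. Its weights $\hat a_m^{(j)}$ then satisfy the hypotheses of Lemma 3 with $\lambda=\lambda_i$.

*Proof.* **Independence.** Each vehicle's bits depend only on its own trajectory and coins, so vehicles remain independent under the conditioning.

A participant drew a nonzero bit vector in every enclosing attempt. Given its trajectory, the probability of those vectors is a constant times the indicator of $E'$. Its trajectory therefore has the original law conditioned on $E'$, and it lies in $Z_i$ with probability $\pi$. The recruiting rule then makes its bits independent Bernoulli$(\varrho)$ variables. So $\hat a^{(j)}_m$ has mean $a_m$.

By telescoping, the nonzero value of the weight is
$$\theta_m=\frac{J^{I-i+1}}{\vartheta_iM\Pr(E)}.\tag{5}$$
It remains to show that $\theta_m\le\lambda_i/(4\beta)$.

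**Sample size.** Put
$$\phi=\min\{1,\mathcal T/T_{\rm mix}\}^r,\qquad S(\ell)=1+\phi n(1+\ell/h)^\gamma .$$
By (1), either $\mathcal T\ge D\sqrt\kappa$ or $\mathcal T^2\phi\ge T_{\rm sh}^2$. In both cases $\mathcal T^2S(D)\ge D^2\kappa$. As $\gamma\le2$, the ratio $\ell^2/S(\ell)$ increases with $\ell$. Hence
$$\lambda_i/\beta\ge W^{10}/S(\ell_i).\tag{6}$$
Level $i$ is nonterminal, so $S(\ell_i)>W^{10}$. Using $1+\ell_i/h\le2W^2(1+\rho_i)$, we obtain
$$S(\ell_i)\le8c_0W^4\phi n|Z_i| .\tag{7}$$
In particular, $\phi\ge1/M$.

**Partial mixing.** We claim that for every cell $u$ and every $t\ge\Lambda^3\mathcal T$,
$$P^t(u,Z_i)\ge\phi|Z_i|/(2N).\tag{8}$$
The matrix $P$ is positive semidefinite. If $\mathcal T\ge T_{\rm mix}/\Lambda$, the spectral gap gives $|P^t(u,v)-1/N|\le e^{-\Lambda^2/c_0}$, and (8) follows.

Otherwise $1/M\le\phi\le\Lambda^{-r}$, so $r\le\Lambda$. Let $t_0=\min\{\lceil\Lambda^3\mathcal T\rceil,\lfloor r/p\rfloor\}\ge r$. For $u$ at distance $j\le r$ from the hub,
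$$P^{t_0}(u,o)\ge\binom{t_0}j\Big(\frac p{c_0}\Big)^j(1-p)^{t_0}\ge\Big(\frac{pt_0}{4c_0r}\Big)^r\ge\Big(\frac{p\mathcal T}{r^2}\Big)^r=\phi .$$
Since $\min_uP^t(u,o)$ is nondecreasing in $t$, (8) follows again.

**Weights.** On the event of Lemma 1, being in $Z_i$ at the start of the attempt implies $E$. This follows from Lemma 4, because $\rho_i+\rho_j/2\le\rho_j$ for $j>i$. Therefore
$$\Pr(E)\ge\frac{\phi|Z_i|}{2N}-e^{-4\Lambda}\ge\frac{\phi|Z_i|}{4N}.$$
Now (5), (7) and (6) give $\theta_m\le32c_0\Lambda^{2k}W^8/S(\ell_i)\le\lambda_i/(4\beta)$.

In particular, all weights at all levels are at most $1$. Thus $\beta\sum a_m/\lambda_i\le MD^2\le e^{2\Lambda}$, which is the remaining hypothesis. ∎

**Proposition 1.** $T^*\le\Lambda^{120k}\,\mathcal T$.

*Proof.* Define an *ideal execution* with the same schedule, bits and shifts, and with three changes:

- every evaluation is supplied exactly;
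- gradient descent is never cut off;
- every nonterminal task runs its attempts but returns $\lfloor w_\Phi\rceil$, whatever they produce.

In the ideal execution every task is solved, and its answer depends only on its input and its shift. By induction, the input of a task depends only on the bits of the enclosing attempts and on shifts of other tasks. It does not depend on the bits of completed attempts, even if they used the same vehicles.

Fix an attempt, and condition on the enclosing bits and on the shifts of all other tasks. Lemmas 5 and 3 show that it produces $\lfloor w_\Phi\rceil$, except with probability $e^{-10\Lambda}$.

Two further failures must be excluded. First, the weights of a given task are independent, lie in $[0,1]$ and have total mean $1$. By (2), their sum exceeds $\Lambda^2$ with probability at most $e^{2-\Lambda^2}$.

Second, all attempts of a level-1 task might be interrupted. If level 1 is nonterminal, then $W^5<\ell_1\le hW^2$, so $np\le2/h$. An attempt lasts at most $hW^3$ rounds. Given the past and at most $2n$ vehicles at the hub, some recruit leaves with probability at most $2n\vartheta_1\,p\,hW^3\le1/2$. So all attempts are interrupted while Lemma 1(a) holds with probability at most $2^{-\Lambda^2}$. In an uninterrupted attempt, each level-0 evaluation takes one round.

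There are at most $e^{3\Lambda}$ tasks and attempts. With probability at least $1-2e^{-4\Lambda}$, the event of Lemma 1 holds and none of these failures occurs. By Lemma 4 and induction on completion times, every task then returns its ideal answer.

The regularized objective has a minimizer of norm at most $R$, and its minimum is at most $F(w^*)+\epsilon/2$. So the error on success is at most $\epsilon/2+\beta\delta^2R^2$. On failure it is at most $9\beta R^2/2$. Since $\kappa\le e^{2\Lambda}$, the expected error is at most $\epsilon$. ∎

### C. Lower Bound

In this subsection assume $d\ge C\kappa^{3/2}\ln(M\tau_l\mathcal T)$ for a large constant $C$. Put $T=T^*$, and assume $T\le\mathcal T$, since otherwise there is nothing to prove.

Let $(m,t)$ denote the computation of vehicle $m$ in round $t\le T$. Write $(m,t)\preceq(m',t')$ if the two are equal, or if information can pass from the first to the second through memory and messages. This order depends only on the trajectories. A *relay* for vehicle sets $H_1,\dots,H_L$ is a chain $(m_1,t_1)\preceq\dots\preceq(m_L,t_L)$ with $m_j\in H_j$.

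**Lemma 6.** Let $0<q\le1$ and $L=\lfloor\sqrt{q\kappa}/12\rfloor\ge1$. Any fixed sets $H_1,\dots,H_L$ of at least $qM$ vehicles each admit a relay with probability greater than $1/2$.

*Proof.* Suppose not. Draw uniformly random orthonormal vectors $e_1,\dots,e_L$. Put $z_0(w)=R/\sqrt L$, $z_j(w)=\langle e_j,w\rangle$ and $\eta=R/(8L^{3/2})$. Define
$$\mathcal K_m=\{y:\|y\|\le R,\ |z_{j-1}(y)-z_j(y)|\le2\eta\text{ whenever }m\in H_j\},$$
$$f_m(w)=\tfrac\beta2\operatorname{dist}(w,\mathcal K_m)^2 .$$
These losses are convex and $\beta$-smooth. All vanish at $\frac R{\sqrt L}\sum_je_j$, so Assumption 2 holds. The answer to a query is determined by its projection onto $\mathcal K_m$.

Fix the algorithm's coins and trajectories that admit no relay. The *rank* of a computation is the largest $i$ such that a relay for $H_1,\dots,H_i$ ends at or before it in the order $\preceq$. Ranks lie in $\{0,\dots,L-1\}$ and are monotone along $\preceq$. If $(m,t)$ has rank $i$, then $m\notin H_{i+1}$.

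Consider the truncated execution, in which a query of rank $i$ is answered using only the ball and the constraints with $j\le i$. By induction, the query and its truncated projection $y$ depend only on $e_1,\dots,e_i$. Since $\|y\|\le R$, concentration on the sphere gives, for $j>i$,
$$\Pr(|z_j(y)|>\eta)\le2\exp\Big(-\frac{d-L}{128L^3}\Big).$$
The output depends only on $e_1,\dots,e_{L-1}$. So the same bound applies to the event that $\|\hat w\|\le2R$ and $|z_L(\hat w)|>2\eta$. There are at most $MT\tau_lL+1$ such events, and with probability at least $1/2$ none occurs.

In that case each truncated projection satisfies all omitted constraints, because their indices are at least $i+2$. It is then the true projection, so the truncated and true executions agree.

If $\|\hat w\|>2R$, then $F(\hat w)\ge\beta R^2/2$. Otherwise let $s_j=(|z_{j-1}(\hat w)-z_j(\hat w)|-2\eta)_+$. Then
$$\sum_js_j\ge\frac R{\sqrt L}-2\eta(L+1)\ge\frac R{2\sqrt L}.$$
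For every $y\in\mathcal K_m$, orthonormality gives $\sum_{j:m\in H_j}s_j^2\le4\|\hat w-y\|^2$. Hence
$$F(\hat w)\ge\frac{q\beta}8\sum_js_j^2\ge\frac{q\beta R^2}{32L^2}.$$
In both cases $F(\hat w)\ge q\beta R^2/(32L^2)>4\epsilon$. This happens with probability at least $1/4$. So some fixed choice of the $e_j$ has expected error above $\epsilon$, contradicting $T=T^*$. ∎

**Lemma 7.** Fix vehicle sets $\mathcal A_1,\dots,\mathcal A_g$, called *pools*, an integer $1\le s\le\min_i|\mathcal A_i|$, and $B\ge1$. Suppose that, with probability at least $3/4$, the rounds $1,\dots,T$ can be split into at most $B$ intervals and there is a family $\mathcal C$ of at most $e^\Lambda$ vehicle sets such that:

1. the vehicles of any chain inside one interval lie in one member of $\mathcal C$;
2. for each member of $\mathcal C$, a uniform $s$-subset of some pool misses it with probability at least $1/4$.

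Then $\sqrt{s\kappa/M}\le\Lambda^2gB$.

*Proof.* Otherwise $q=s/M$ gives $L\ge8\Lambda gB$ in Lemma 6. Draw independent uniform $s$-subsets $H_1,\dots,H_L$, cycling through the pools.

Fix trajectories with the stated properties. A relay has $8\Lambda g$ consecutive terms inside one interval. Some member of $\mathcal C$ then meets $8\Lambda g$ consecutive sets $H_j$, of which $8\Lambda$ come from each pool. This has probability at most $Le^\Lambda(3/4)^{8\Lambda}\le1/4$.

By averaging, some fixed sets admit a relay with probability at most $1/2$. This contradicts Lemma 6. ∎

**Proposition 2.** $T^*\ge\Lambda^{-C}\mathcal T$.

*Proof.* Write $x\gtrsim y$ for $x\ge\Lambda^{-C}y$.

**Step 1: $T\gtrsim\sqrt\kappa$.** Apply Lemma 7 with single rounds as intervals, single vehicles as members of $\mathcal C$, and two disjoint pools of size $s=\lfloor M/2\rfloor$.

This proves the proposition if $D\le\Lambda^4$, so assume $D>\Lambda^4$. If $r<\Lambda^3$, we then have $N\le\Lambda^7$, $h>2$ and
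$$Mp\le2N/h\le2Nr/D.\tag{9}$$

**Step 2: $T\gtrsim D$.** Choose a vehicle that starts at distance at least $r$ from the output server. Give it the loss $\frac\beta2\|w\|^2\pm M\beta Rw_1$, and give all other vehicles $\frac\beta2\|w\|^2$. If no information from this vehicle reaches the output server, the error averaged over the sign is at least $\beta R^2/2\ge4\epsilon$.

So either $T\ge\tau_e$, or a path of at least $r$ moves occurs with probability at least $3/4$. In the latter case, Lemma 1(d) gives $T\ge rh/(2\Lambda)$ if $r\ge\Lambda^3$. If $r<\Lambda^3$, we need $MpT\ge3/4$, and (9) applies.

**Step 3: networks with $r<\Lambda^3$.** End an interval after each round that contains a move or a cloud exchange. By (9) and Markov's inequality, with probability at least $7/8$ there are at most $B=1+T/\tau_e+16NrT/D$ intervals. Step 2 gives $T/D\gtrsim B$.

A chain inside an interval stays in one cell. Let $\mathcal C$ consist of the populations of all cells at all times $t<T$. For each cell $v$, choose a cell $u$ at distance at least $r$, and let $\mathcal A_v$ be the $n$ vehicles starting in $u$. For $t<T$,
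$$P^t(u,v)\le\min\{1/2,(pT)^r\}.$$
The second bound holds because $r$ moves are needed. The first holds because $P^t$ is positive semidefinite, so $2P^t(u,v)\le P^t(u,u)+P^t(v,v)\le2-2P^t(u,v)$.

By Hoeffding's inequality and (2), with probability at least $7/8$ no cell $v$ ever holds more than
$$Y=\min\{3n/4,\ 2n(pT)^r+4\Lambda\}$$
vehicles of $\mathcal A_v$. Take $s=\max\{1,\lfloor n/(2Y)\rfloor\}\ge n/(4Y)$. A uniform $s$-subset of $\mathcal A_v$ misses them with probability at least $1-sY/n\ge1/4$. Lemma 7 gives
$$T^2Y\gtrsim D^2\kappa .$$
Since $Y\le n\le V$, we get $T\gtrsim T_{\rm sh}$. The other bound on $Y$ gives either $T\gtrsim D\sqrt\kappa$ or $T^2(pT)^r\gtrsim T_{\rm sh}^2$. As $1/p=T_{\rm mix}/r^2$ and $r<\Lambda^3$, the latter implies $T\gtrsim T_{\rm sh}^{2/(r+2)}T_{\rm mix}^{r/(r+2)}$. With Steps 1 and 2, $T\gtrsim\mathcal T$.

**Step 4: networks with $r\ge\Lambda^3$.** End an interval after each cloud exchange and each multiple of $b=\lfloor D/\Lambda^2\rfloor$. The number $B$ of intervals again satisfies $T/D\gtrsim B$. Work on the event of Lemma 1, and put
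$$\rho=\Lambda(b/h+\Lambda)\le\min\{\Lambda^2(1+D/h),\ 2r/\Lambda\}.$$
By Lemma 1(d), neither information nor a vehicle travels farther than $\rho$ within an interval. So the vehicles of a chain were all in one ball of radius $2\rho$ when the interval began.

Let $\mathcal C$ consist of the populations of these balls at these times. Each has size at most
$$Y=2nc_0(1+2\rho)^\gamma\le\min\{\Lambda^5V,\ M/2\}.$$
Lemma 7, with the whole fleet as the only pool and $s=\lfloor M/(2Y)\rfloor$, gives $T\gtrsim T_{\rm sh}$.

Now suppose $T\le T_{\rm mix}/\Lambda^3$. By Lemma 1(c), every vehicle stays within $r/16$ of its start. Choose two cells at distance at least $r$, and let the two pools be the vehicles starting within $r/8$ of them. Each pool has at least $M/(64c_0^2)$ vehicles.

The pools stay more than $4\rho$ apart, so every member of $\mathcal C$ misses one of them entirely. Lemma 7, with $s$ the smaller pool size, gives $T\gtrsim D\sqrt\kappa$.

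Thus $T\gtrsim\max\{T_{\rm sh},\min\{D\sqrt\kappa,T_{\rm mix}\}\}$ in all cases. The weighted geometric mean in (1) is at most $\max\{T_{\rm sh},T_{\rm mix}\}$. With Steps 1 and 2, $T\gtrsim\mathcal T$. ∎

### D. Convergence

**Theorem 1.** Let Assumptions 1 and 2 hold, with $D<\infty$, $\kappa\ge8$ and $n\ge100\Lambda$. There is an absolute constant $C$ such that
$$\Lambda^{-C}\,\mathcal T\;\le\;T^*\;\le\;\Lambda^{Ck}\,\mathcal T,$$
with $\mathcal T$ given by (1).

The upper bound holds in every dimension. It uses at most one gradient per vehicle and round, $O(1)$ vectors per message, and no knowledge of future moves. The lower bound holds for $d\ge C\kappa^{3/2}\ln(M\tau_l\mathcal T)$, even if all trajectories are revealed to the algorithm in advance.

*Proof.* Combine Propositions 1 and 2. The arguments of Section III-C hold conditionally on the trajectories, so revealing them changes nothing. ∎

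The factor $\Lambda^{Ck}$ is polylogarithmic whenever $D/h$ is, and in particular on every fixed network. It is always $(dM\mathcal T)^{o(1)}$.

The theorem separates the two effects of mobility discussed in [11]. Vehicles carry *models*, which shortens the delay $D$. They also carry *data*, which replaces the product $D\sqrt\kappa$ by the second entry of the minimum in (1).

## IV. Analytical Results

We evaluate (1) in two regimes. The hypotheses of Theorem 1 are assumed, and $\approx$ hides its factors. The baseline is $p=0$, where $T^*\approx\tau_e\sqrt\kappa$.

### A. Slow Vehicles

**Corollary 1.** Fix a road network of radius $r$. Let $\sqrt n\le\tau_e<\infty$ and $p=1/(n\tau_e)$. For $n^{2-2/r}\le\kappa\le n^3$, the optimal number of cloud epochs is
$$T^*/\tau_e\approx(n^{r-1}\kappa)^{1/(r+2)} .$$

*Proof.* Here $D=\tau_e$, $V=\Theta(n)$, $T_{\rm sh}=\Theta(\tau_e\sqrt{\kappa/n})$ and $T_{\rm mix}=\Theta(n\tau_e)$. In the stated range, the geometric mean in (1) dominates $\sqrt\kappa$, $D$ and $T_{\rm sh}$, and is $O(D\sqrt\kappa)$. ∎

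In this range the optimal error after $K$ cloud epochs is about $\beta R^2n^{r-1}/K^{r+2}$, against $\beta R^2/K^2$ for parked vehicles. This is a $K^{-3}$ law for mutually adjacent cells, and a $K^{-4}$ law for the four-cell ring used in [10].

At this speed, handovers increase the number of inter-cell communications only by a constant factor. The gain therefore comes from the data. For $r=1$, the hub holds about $K$ visitors after $K$ epochs. They let each epoch do the work of $\sqrt K$ accelerated steps, and the error is $(K\sqrt K)^{-2}$.

### B. Fast Vehicles

**Corollary 2.** Let $\gamma=2$. If $p\ge n^{-3/2}$, then $\mathcal T=O(\sqrt\kappa+T_{\rm mix})$ for every cloud period, including $\tau_e=\infty$. Conversely, if $\tau_e=\infty$, then $\mathcal T\ge\sqrt\kappa/(2pn^{3/2})$.

*Proof.* We have $T_{\rm sh}=\frac D{1+D/h}\sqrt{\kappa/n}\le h\sqrt{\kappa/n}$ and $D\le rh\le T_{\rm mix}$. If $p\ge n^{-3/2}$, then $h\le2\sqrt n$, which gives the first claim. If $\tau_e=\infty$, then $D=rh$ and $T_{\rm sh}\ge\frac h2\sqrt{\kappa/n}$, which gives the second. ∎

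Above the threshold speed $n^{-3/2}$, a planar network pays one mixing time and then trains at the centralized rate $\sqrt\kappa$. Once $T_{\rm mix}\le\sqrt\kappa$ as well, neither more speed nor a faster cloud helps beyond the factors in Theorem 1. Since $\mathcal T$ is nonincreasing in $p$, the optimal algorithm shows the pattern observed for averaging in [10]: improvement with speed, followed by saturation.

## V. Conclusion

We have characterized the optimal training time of smooth convex HFL under symmetric Markov mobility and arbitrary data heterogeneity. Mobility makes the problem polynomially easier, even when handovers are as rare as cloud exchanges.

The result is a scaling law. Its constants are large, and it assumes exact gradients and reliable uploads. Removing the subpolynomial factor on large networks, and treating gradient noise and nonconvex losses, remain open.

## References

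[1] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] L. Liu, J. Zhang, S. H. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," IEEE ICC, 2020.

[3] M. S. H. Abad, E. Ozfatura, D. Gündüz, and O. Ercetin, "Hierarchical federated learning across heterogeneous cellular networks," IEEE ICASSP, 2020.

[4] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

[6] D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469.

[7] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595.

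[8] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," ICML, 2020.

[9] C. Feng et al., "Mobility-aware cluster federated learning in hierarchical wireless networks," IEEE Trans. Wireless Commun., 2022.

[10] T. Chen, J. Yan, Y. Sun, S. Zhou, D. Gündüz, and Z. Niu, "Data-heterogeneous hierarchical federated learning with mobility," arXiv:2306.10692.

[11] T. Chen, J. Yan, Y. Sun, S. Zhou, D. Gündüz, and Z. Niu, "Mobility accelerates learning: Convergence analysis on hierarchical federated learning in vehicular networks," arXiv:2401.09656.

[12] "Mobility-assisted decentralized federated learning: Convergence analysis and a data-driven approach," arXiv:2512.24694.

[13] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," ICML, 2014.

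[14] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," NeurIPS, 2015.

[15] R. Frostig, R. Ge, S. Kakade, and A. Sidford, "Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization," ICML, 2015.

[16] O. Bousquet and A. Elisseeff, "Stability and generalization," J. Mach. Learn. Res., 2002.

[17] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," J. Comput. Syst. Sci., 1999.

[18] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," arXiv preprint, 2025.

[19] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[20] T. K. Carne, "A transmutation formula for Markov chains," Bull. Sci. Math., 1985.

[21] N. Bansal and A. Gupta, "Potential-function proofs for gradient methods," Theory of Computing, 2019.
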